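# WHEN A VISCOSITY METHOD NEEDS WEAK CONTINUITY: EXACT CRITERIA FOR RESCALED COCOERCIVE AND LINEAR MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

*Yin and Shahzad proved strong convergence of a viscosity method for pseudomonotone variational inequalities under a relaxation of weak sequential continuity, called (WSC). We determine in two cases when (WSC) can be dropped for Lipschitz operators $gA$, where $A$ is monotone and $g$ is a Lipschitz function with values in $(0,1]$. If $A$ is firmly nonexpansive and the problem is solvable, then, for any fixed admissible line search parameters and viscosity weights, the method always converges strongly if and only if the classical projection algorithm for $A$ does so from every point. If $A$ is linear, there is no constraint and the trial step is small, then the method converges strongly for all $g$, all weights and all remaining data if and only if $e^{-sA}$ has precompact orbits. For skew-adjoint $A$, this means pure point spectrum.*

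**Keywords:** Variational inequality, pseudomonotone operator, viscosity method, weak sequential continuity, precompact orbit.

**MSC2020:** 47J25, 47J20, 47H20, 47H05.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\varphi:H\to H$, we write $VI(C,\varphi)$ for the set of points $u^\dagger\in C$ satisfying

$$\langle\varphi(u^\dagger),u-u^\dagger\rangle\ge0,\quad\forall u\in C.\tag{1}$$

The simplest method for (1) is the projection algorithm

$$x_{n+1}=P_C[x_n-\lambda\varphi(x_n)],\quad n\ge0.\tag{2}$$

If $\varphi$ is cocoercive, (1) is solvable and $\lambda$ is small, then (2) converges weakly. It need not converge in norm [11, 4], and neither need its continuous analogue [1]. The usual remedy is to add a viscosity term [13, 12].

For pseudomonotone operators, convergence theorems for extragradient-type methods usually carry a further hypothesis. Ceng, Teboulle and Yao [6] assumed sequential weak-to-strong continuity. Vuong [17] used sequential weak-to-weak continuity, which also underlies strongly convergent variants such as [8]. In [16] it is enough that $\|\varphi(\cdot)\|$ be sequentially weakly lower semicontinuous. Yin and Shahzad [19] asked only for

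$$u_n\rightharpoonup u,\quad\liminf_{n\to\infty}\|\varphi(u_n)\|=0\quad\Longrightarrow\quad\varphi(u)=0.\tag{WSC}$$

Property (WSC) depends on something that problem (1) does not see. Multiplying a monotone operator $A$ by a positive function $g$ leaves the solution set unchanged, and is the standard way of producing pseudomonotone operators. Every Lipschitz monotone $A$ has (WSC), but in infinite dimensions every nonzero one has a multiple $gA$ without it (Remark 3.1). We therefore ask: *for which $A$ does the method of [19] converge for all such multiples?*

We study this question for the variational inequality form of the method, [19, Algorithm 3.2], with $g$ and $gA$ Lipschitz and $0<g\le1$. We answer it for two classes.

- Let $A$ be firmly nonexpansive, with $VI(C,A)\neq\emptyset$. Then (WSC) can be dropped exactly when (2), applied to $A$, converges strongly from every point (Theorem 3.2). Thus the viscosity term is reliable without (WSC) precisely when it was not needed for strong convergence. The criterion is the same for every admissible line search and every admissible sequence of weights.
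- Let $A$ be linear, $C=H$, and the trial step small. Then (WSC) can be dropped, for all weights at once, exactly when $e^{-sA}$ has precompact orbits (Theorem 3.3).

The positive halves cover operators satisfying none of the continuity hypotheses above, and we know of no earlier exact criterion of this kind. Instead of locating weak cluster points, we show that the iterates are precompact in norm. The tool is a perturbation result for arbitrary semigroups of nonexpansive maps (Proposition 3.2). It is related in spirit to the compactness of reachable sets found by Ball, Marsden and Slemrod [3] for linear semigroups. Our comparison of discrete and continuous trajectories follows the approach of [10, 14, 15, 7], and serves only as an auxiliary step.

## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence. We write $P_C$ for the metric projection and $N_C$ for the normal cone. An operator $A:H\to H$ is called

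(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;

(ii) *firmly nonexpansive*, or $1$-cocoercive, if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$;

(iii) *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

A bounded linear operator $\Phi$ is *$\hat\kappa$-strongly positive* if $\langle\Phi x,x\rangle\ge\hat\kappa\|x\|^2$ for all $x$, with $\hat\kappa>0$.

Precompactness always refers to the norm. A *semigroup on $C$* is a family $\mathcal S$ of nonexpansive self-maps of $C$ that contains $I$ and is closed under composition. Its *orbits* are the sets $\mathcal Sx$.

We use two elementary facts. A set which, for every $\varepsilon>0$, lies within $\varepsilon$ of some precompact set is precompact. If a family $\mathcal G$ of maps has a common Lipschitz constant and each $\mathcal Gx$ is precompact, then $\mathcal GK$ is precompact for every precompact $K$.

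**Lemma 2.1** ([18]). *Let $z_n\ge0$ and $z_{n+1}\le(1-a_n)z_n+a_nb_n$, where $a_n\in(0,1)$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $z_n\to0$.*

**Lemma 2.2** ([5]). *Let $A:H\to H$ be monotone and Lipschitz. Then $A+N_C$ is maximal monotone, so its graph is sequentially weakly-strongly closed, and its zero set is $VI(C,A)$. For each $x\in C$ there is a unique Lipschitz trajectory $z(s)=S(s)x$, $s\geq 0$, in $C$ with*

$$-\dot z\in Az+N_C(z)\ \text{ a.e.},\qquad z(0)=x.\tag{3}$$

*The maps $S(s)$ form a semigroup on $C$ and fix every point of $VI(C,A)$. The right derivative $\dot z_+$ exists and satisfies the inclusion everywhere. It is right continuous, and $\|\dot z_+\|$ is nonincreasing.*

**Lemma 2.3** (Jacobs–de Leeuw–Glicksberg, see [9]). *Let $A$ be bounded, linear and monotone, and let $S(s)=e^{-sA}$. Then $H=H_r\oplus H_w$ with closed invariant summands. Here $H_r$ is the closed span of the finite-dimensional invariant subspaces on which $S$ is isometric, and*

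$$H_w=\Big\{x:\ \lim_{\ell\to\infty}\frac1\ell\int_0^\ell|\langle S(s)x,y\rangle|\,ds=0,\ \forall y\in H\Big\}.$$

Consequently, for each closed separable invariant subspace $H'\subset H_w$ there are $s_j\to\infty$ such that

$$S(s_j)x\rightharpoonup0,\qquad S(2s_j)x\rightharpoonup0,\qquad\forall x\in H'.\tag{4}$$

Indeed, if $\{e_i\}$ is an orthonormal basis of $H'$, then $\sum_{i,l}2^{-i-l}(|\langle S(s)e_i,e_l\rangle|+|\langle S(2s)e_i,e_l\rangle|)$ has mean value zero.

## 3. Main results

We first state the algorithm and prove a convergence principle that does not use (WSC). We then derive the two criteria.

Let $\varphi$ be pseudomonotone on $H$ and $\beta_1$-Lipschitz on $C$, and let the closed convex set $\Omega=VI(C,\varphi)$ be nonempty. The conditions on the data are those of [19]:

(C1): $\psi:C\to C$ is $\rho$-Lipschitz with $\rho<1$, $\Phi$ is $\hat\kappa$-strongly positive, $\beta>0$ and $\mu:=\hat\kappa-\beta\rho>0$;

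(C2): $\kappa,\varsigma,\varpi\in(0,1)$ and $\zeta\in(0,2)$;

(C3): $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The operator $F=\Phi-\beta\psi$ is Lipschitz and $\mu$-strongly monotone on $C$. Hence there is a unique $q^\dagger$ with $q^\dagger=P_\Omega(I-F)q^\dagger$.

**Algorithm 3.1** ([19, Algorithm 3.2]). *Choose $x_0\in C$ and, for $n\ge0$, do the following.*

*Step 1. Let $\lambda_n$ be the largest of $\kappa,\kappa\varsigma,\kappa\varsigma^2,\dots$ for which $u_n=P_C[x_n-\lambda_n\varphi(x_n)]$ satisfies*

$$\lambda_n\|\varphi(u_n)-\varphi(x_n)\|\le\varpi\|u_n-x_n\|.\tag{5}$$

*Step 2. Put $r_n=x_n-u_n$ and $d_n=r_n+\lambda_n\varphi(u_n)$. Let $t_n=\zeta(1-\varpi)\|r_n\|^2/\|d_n\|^2$, with $t_n=0$ if $r_n=0$, and set*

$$y_n=P_C[x_n-t_nd_n]=P_C[(1-t_n)x_n+t_n(u_n-\lambda_n\varphi(u_n))].\tag{6}$$

*Step 3. Set $x_{n+1}=P_C[\alpha_n\beta\psi(x_n)+(I-\alpha_n\Phi)y_n]$.*

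When $\psi\equiv a\in C$, $\Phi=I$ and $\beta=1$, Step 3 reads $x_{n+1}=\alpha_na+(1-\alpha_n)y_n$. We then say that the algorithm is *anchored at $a$*.

The following estimates are essentially contained in [19].

**Proposition 3.1.** *Put $\Delta_n=t_n\|d_n\|$ and $c=(2-\zeta)/\zeta$. Then $\lambda_n\ge\min\{\kappa,\varsigma\varpi/\beta_1\}$, $t_n\le\frac12$, $\|y_n-x_n\|\le\Delta_n\le\|r_n\|$, and*

$$\|y_n-p\|^2\le\|x_n-p\|^2-c\Delta_n^2,\quad\forall p\in\Omega.\tag{7}$$

*Proof.* Every trial step not exceeding $\varpi/\beta_1$ satisfies (5), which gives the bound on $\lambda_n$. The projection defining $u_n$ gives

$$\langle r_n,u_n-w\rangle\ge\lambda_n\langle\varphi(x_n),u_n-w\rangle,\quad\forall w\in C.$$

Taking $w=x_n$ and using (5), we get $\langle d_n,r_n\rangle\ge(2-\varpi)\|r_n\|^2$. Thus $\|d_n\|\ge(2-\varpi)\|r_n\|$, and the bounds on $t_n$ and $\Delta_n$ follow.

Now take $w=p$. By pseudomonotonicity, $\langle\varphi(x),x-p\rangle\ge0$ for $x=x_n$ and $x=u_n$. Therefore

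$$\langle d_n,x_n-p\rangle\ge\|r_n\|^2-\lambda_n\langle\varphi(x_n)-\varphi(u_n),r_n\rangle\ge(1-\varpi)\|r_n\|^2.$$

Expanding $\|x_n-t_nd_n-p\|^2$ yields (7). □

**Proposition 3.2.** *Let $\mathcal S$ be a semigroup on $C$ with precompact orbits. Let $\mathcal G$ be a family of $L$-Lipschitz maps $C\to H$ such that each $\mathcal Gx$ is precompact. For $x\in C$ and $\sigma>0$, let $\mathcal R(x,\sigma)$ consist of all points obtained from $x$ by applying finitely many maps, each of which belongs to $\mathcal S$ or has the form $P_C(I+aG)$, with $G\in\mathcal G$, $a\in[0,1]$, and the sum of the numbers $a$ at most $\sigma$. Then $\mathcal R(x,\sigma)$ is precompact.*

*Proof.* Define increasing compact $\mathcal S$-invariant sets by

$$K_0=\overline{\mathcal Sx},\qquad K_{j+1}=\overline{\mathcal S\{P_C(w+aGw):\ w\in K_j,\ G\in\mathcal G,\ a\in[0,1]\}}.$$

Maps in $\mathcal S$ do not increase $d=\operatorname{dist}(\cdot,K_0)$. The map $P_C(I+aG)$ increases it to at most $(1+aL)d+aM_0$, where $M_0$ bounds $\mathcal GK_0$. Hence $d\le D_0:=M_0\sigma e^{L\sigma}$ on $\mathcal R(x,\sigma)$. Let $M$ bound all $\|Gy\|$ with $d(y)\le D_0$, as well as those with $d(y)\le2D_0$.

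Fix $\theta\in(0,1)$ and put

$$V(y)=\min\{\|y-w\|^2+\theta^2j:\ j\ge0,\ w\in K_j\}.$$

Then $V(x)=0$, and $V(Ty)\le V(y)$ for $T\in\mathcal S$. Let $y\in\mathcal R(x,\sigma)$, let $(j,w)$ attain $V(y)$, and put $y'=P_C(y+aGy)$. Since $\|y-w\|\le D_0$, we have $\|Gy\|,\|Gw\|\le M$.

If $a\ge\theta$, we test $V(y')$ with $P_C(w+aGw)\in K_{j+1}$ and obtain

$$V(y')\le(1+aL)^2V(y)+a\theta.$$

If $a<\theta$, we first compare $w$ with $P_C(w+\theta Gw)\in K_{j+1}$. Minimality and $y\in C$ give $\|y-w\|^2\le\|y-w-\theta Gw\|^2+\theta^2$, whence $2\langle Gw,y-w\rangle\le\theta(M^2+1)$. It follows that

$$V(y')\le\|y+aGy-w\|^2+\theta^2j\le(1+2aL)V(y)+a\theta(2M^2+1).$$

By induction, $V\le c_0\theta$ on $\mathcal R(x,\sigma)$, where $c_0=\sigma e^{2L\sigma}(2M^2+1)$ does not depend on $\theta$. So $\mathcal R(x,\sigma)$ lies within $\sqrt{c_0\theta}$ of the compact set $K_{\lfloor c_0/\theta\rfloor}$. Since $\theta$ is arbitrary, the result follows. □

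**Theorem 3.1.** *Assume (C1)–(C3). Suppose that $y_n=T_nx_n$ for all $n$, where the maps $T_n$ belong to a semigroup on $C$ with precompact orbits. Then $x_n\to q^\dagger$.*

*Proof.* Since $\|I-\alpha\Phi\|^2\le1-2\alpha\hat\kappa+\alpha^2\|\Phi\|^2$, for large $n$ we have

$$\|I-\alpha_n\Phi\|+\alpha_n\beta\rho\le1-\mu\alpha_n/2.\tag{8}$$

With (7), this gives $\|x_{n+1}-q^\dagger\|\le(1-\mu\alpha_n/2)\|x_n-q^\dagger\|+\alpha_n\|Fq^\dagger\|$. Hence $\{x_n\}$, $\{y_n\}$, $\{u_n\}$ and $\{d_n\}$ are bounded.

Write $x_{n+1}=P_C[y_n-\alpha_nFx_n+\alpha_n\Phi(x_n-y_n)]$. By (7) and the strong monotonicity of $F$, there is a constant $M$ such that

$$\begin{aligned}\|x_{n+1}-q^\dagger\|^2&\le(1-2\mu\alpha_n)\|x_n-q^\dagger\|^2+\alpha_nb_n,\\ b_n&=-2\langle Fq^\dagger,x_n-q^\dagger\rangle+M(\alpha_n+\Delta_n)-c\Delta_n^2/\alpha_n.\end{aligned}\tag{9}$$

We show that $\{x_n\}$ is precompact. Fix $\sigma>0$. For large $n$, let $m$ be the largest index with $\sum_{i=m}^{n-1}\alpha_i\ge\sigma$. This sum is at most $\sigma+1$, and $m\to\infty$ as $n\to\infty$. Summing (9) shows that $\sum_{i=m}^{n-1}\Delta_i^2$ is bounded independently of $n$. Since $\sum_{i=m}^{n-1}\alpha_i^2\to0$, we obtain $\sum_{i=m}^{n-1}\alpha_i\Delta_i\to0$.

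Put $w_m=x_0$ and $w_{i+1}=P_C(I-\alpha_iF)T_iw_i$. By (8),

$$\|x_{i+1}-w_{i+1}\|\le(1-\mu\alpha_i/2)\|x_i-w_i\|+\beta\rho\alpha_i\Delta_i.$$

Moreover $w_n\in\mathcal R(x_0,\sigma+1)$, where $\mathcal G=\{-F\}$. Hence

$$\limsup_{n\to\infty}\operatorname{dist}(x_n,\mathcal R(x_0,\sigma+1))\le e^{-\mu\sigma/2}\sup_i\|x_i-x_0\|.$$

As $\sigma$ is arbitrary, Proposition 3.2 shows that $\{x_n\}$ is precompact.

Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Along it, $\Delta_n\to0$, and so $r_n\to0$ because $\{d_n\}$ is bounded. Passing to a further subsequence, $x_n\to x^\dagger$ and $\lambda_n\to\lambda>0$. Then $x^\dagger=P_C[x^\dagger-\lambda\varphi(x^\dagger)]$, so $x^\dagger\in\Omega$ and $\langle Fq^\dagger,x^\dagger-q^\dagger\rangle\ge0$. This contradicts $b_n\ge\varepsilon$. Thus $\limsup b_n\le0$, and Lemma 2.1 applies to (9). □

From now on, $A:H\to H$ is monotone and $1$-Lipschitz, and $\Omega=VI(C,A)\ne\emptyset$. A *multiplier* is a Lipschitz function $g:H\to(0,1]$ such that $\varphi=gA$ is Lipschitz on $C$. The last requirement is automatic if $g$ is constant outside a bounded set. The operator $\varphi$ is pseudomonotone on $H$, and $VI(C,\varphi)=\Omega$.

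**Remark 3.1.** *Let $Ax^*\ne0$ and let $\{e_j\}$ be an infinite orthonormal sequence. Then $g(x)=\min\{1,\inf_j(1/j+\|x-x^*-e_j\|)\}$ is a multiplier, and $gA$ violates (WSC) along $x^*+e_j$.*

For $t,h,k\in[0,1]$, define maps of $C$ into itself by

$$J_h=P_C(I-hA),\qquad T_{t,h,k}=P_C[(1-t)I+t(I-kA)J_h].$$

We call $\tau=t(h+k)$ the *duration* of $T_{t,h,k}$ and $\max\{h,k\}$ its *mesh*. A *word* is a finite composition of such maps. Its duration is the sum, and its mesh the maximum, of those of its factors. By (6), Algorithm 3.1 for $gA$ satisfies

$$y_n=T_{t_n,h_n,k_n}x_n,\qquad h_n=\lambda_ng(x_n),\quad k_n=\lambda_ng(u_n).\tag{10}$$

We write $\tau_n=t_n(h_n+k_n)$. Note also that $J_\lambda=T_{1,\lambda,0}$.

**Proposition 3.3.** *Let $A$ be firmly nonexpansive. Fix $p\in\Omega$ and put $E(x)=\|x-p\|^2+2\langle Ap,x-p\rangle$, which is nonnegative on $C$. Let $x\in C$ and $z(s)=S(s)x$.*

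*(a) Every word $W$ is nonexpansive, fixes the points of $\Omega$, and satisfies $E(Wx)\le E(x)$. Also, $\int_0^s\|\dot z\|^2\le E(x)-E(z(s))$.*

*(b) If $W$ has duration $s$ and mesh at most $\delta$, then*
$$\|Wx-z(s)\|^2\le4\delta\sqrt{E(x)\,(E(x)-E(Wx))}.$$

*(c) Let $D$ be the intersection of $C$ with a closed ball centred at $p$, and let $\|A(\cdot)\|\le M$ on $D$. If $v,x\in D$ and $T=T_{t,h,k}$ has duration $\tau$ and mesh at most $\delta$, then*
$$\|Tv-z(\tau)\|^2\le\|v-x\|^2+4\delta\tau M^2.$$

*(d) For $\lambda\in(0,1]$, $\|J_\lambda^nx-z(n\lambda)\|^2\le2\int_0^\infty\|\dot z\|^2$.*

*Proof.* For $h\in[0,1]$ we have $\|(I-hA)v-(I-hA)w\|^2\le\|v-w\|^2-h\|Av-Aw\|^2$. Hence $T=T_{t,h,k}$ is nonexpansive. It fixes $\Omega$ pointwise, and $u=J_hv$, $y=Tv$ satisfy

$$\|y-p\|^2\le\|v-p\|^2-th\|Av-Ap\|^2-tk\|Au-Ap\|^2.\tag{11}$$

Put $\bar v=(1-t)v+tu$, so that $y=P_C[\bar v-tkAu]$. Let $\xi_1=(v-u)/h$ and $\xi_2=(\bar v-y)/(tk)$, reading $0/0$ as $0$. Let $\gamma:[0,\tau]\to C$ move from $v$ to $\bar v$ with velocity $-\xi_1$ for time $th$, and then to $y$ with velocity $-\xi_2$ for time $tk$. Inside each leg,

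$$-\dot\gamma\in Av_1+N_C(v_2),\qquad\gamma-v_2=-\vartheta\dot\gamma,\qquad0<\vartheta\le\delta,\tag{12}$$

where $(v_1,v_2,\vartheta)$ equals $(v,u,h-s)$ on the first leg and $(u,y,\tau-s)$ on the second. Since $\gamma\in C$, (12) gives $\|\dot\gamma\|^2\le-\langle Av_1,\dot\gamma\rangle$. Therefore

$$\|\dot\gamma\|\le\|Av_1\|,\qquad\|\dot\gamma\|^2\le-2\langle Ap,\dot\gamma\rangle+\|Av_1-Ap\|^2.\tag{13}$$

Integrating and using (11), we get $\int_0^\tau\|\dot\gamma\|^2\le E(v)-E(y)$.

The normal vector in (3) is orthogonal to $\dot z$ almost everywhere. So (13) also holds with $z$ in place of both $\gamma$ and $v_1$. Together with $\frac d{ds}\|z-p\|^2\le-2\|Az-Ap\|^2$, this proves (a).

By (3), (12) and the monotonicity of $N_C$,

$$\langle\dot z-\dot\gamma,v_2-z\rangle\ge\|Av_1-Az\|^2+\langle Av_1-Az,v_2-v_1\rangle\ge-\tfrac14\|v_1-v_2\|^2.$$

Consequently,

$$\frac d{ds}\|\gamma-z\|^2\le\tfrac12\|v_1-v_2\|^2+2\vartheta\big(\|\dot\gamma\|\|\dot z\|-\|\dot\gamma\|^2\big).\tag{14}$$

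We have $\|v-u\|=h\|\xi_1\|$ and $\|u-y\|\le h\|\xi_1\|+k\|\xi_2\|$. So the first term on the right has integral at most $2\delta\int_0^\tau\|\dot\gamma\|^2$, and

$$\|y-z(\tau)\|^2\le\|v-x\|^2+2\delta\int_0^\tau\big(\|\dot\gamma\|^2+\|\dot\gamma\|\|\dot z\|\big).$$

With (13), this gives (c). Summing over the factors of $W$, and using the Cauchy–Schwarz inequality and the two integral bounds above, gives (b).

For $T=J_\lambda$ there is only one leg, with $\vartheta=\lambda-s$. The right side of (14) then has integral at most

$$-\tfrac12\lambda^2\|\xi_1\|^2+2\lambda\|\xi_1\|\int_0^\lambda\|\dot z\|\le2\int_0^\lambda\|\dot z\|^2.$$

Summation gives (d). □

We now come to the first criterion.

**Theorem 3.2.** *Let $A$ be firmly nonexpansive with $\Omega=VI(C,A)\ne\emptyset$. Fix any parameters satisfying (C2) and (C3), and any $\lambda\in(0,1]$. The following are equivalent.*

*(i) For every multiplier $g$, every $x_0\in C$ and all data satisfying (C1), Algorithm 3.1 for $gA$ converges strongly to $q^\dagger$.*

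*(ii) For every multiplier $g$ and every $a\in C$, Algorithm 3.1 for $gA$, started and anchored at $a$, has all its weak cluster points in $\Omega$.*

*(iii) Every trajectory of (3) converges strongly.*

*(iv) The projection algorithm $x_{n+1}=P_C[x_n-\lambda Ax_n]$ converges strongly for every $x_0\in C$.*

*Proof.* By Lemma 2.2 and Proposition 3.3(a), every trajectory satisfies $\dot z_+\to0$. Its weak cluster points therefore lie in $\Omega$. Its distance from each point of $\Omega$ is nonincreasing. So it converges weakly to a point of $\Omega$ by Opial's lemma, and strongly if $\operatorname{dist}(z(s),\Omega)\to0$.

The implication (i)⇒(ii) is trivial. If (iv) holds, apply Proposition 3.3(d) with $x=z(s_0)$ and let $s_0\to\infty$. This gives $\operatorname{dist}(z(s),\Omega)\to0$, hence (iii).

**(iii)⇒(i) and (iv).** Fix $x\in C$, and take $D\ni x$ and $M$ as in Proposition 3.3(c). Let $K(s)$ be the closure of the set of all $Wx$, where $W$ is a word of duration at most $s$.

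We first show that $K(s)$ is compact. Given $\delta>0$, replace each factor of $W$ of mesh at most $\delta$ by $S(\tau)$, where $\tau$ is the duration of that factor. By Proposition 3.3(c), this moves $Wx$ by at most $2M\sqrt{\delta s}$. The other factors have the form $P_C(I+tG_{h,k})$ with $G_{h,k}=(I-kA)J_h-I$, and their parameters $t$ have sum at most $s/\delta$. The maps $G_{h,k}$ are $2$-Lipschitz and depend continuously on $(h,k)\in[0,1]^2$ at each point. By (iii) and Proposition 3.2, the modified points form a precompact set. As $\delta$ is arbitrary, $K(s)$ is compact.

Now let $\varepsilon>0$. By (iii), compactness and nonexpansiveness, there is $\ell(s)>0$ such that $\operatorname{dist}(S(s')w,\Omega)\le\varepsilon$ for all $w\in K(s)$ and $s'\ge\ell(s)$. Put $s_0=0$ and $s_i=s_{i-1}+\ell(s_{i-1})+2$. Choose $N$ with $4E(x)\le\varepsilon^2\sqrt N$.

A word of duration greater than $s_N$ can be written as $W=W'W_N\cdots W_1$, where $W_i$ has duration between $\ell(s_{i-1})$ and $\ell(s_{i-1})+2$. Put $w_0=x$ and $w_i=W_iw_{i-1}\in K(s_i)$. For some $i$ we have $E(w_{i-1})-E(w_i)\le E(x)/N$. By Proposition 3.3(b), there is $p'\in\Omega$ with $\|w_i-p'\|\le2\varepsilon$. Then $\|Wx-p'\|\le2\varepsilon$, so

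$$\operatorname{dist}(Wx,K(s_N))\le4\varepsilon,\qquad\operatorname{dist}(Wx,\Omega)\le2\varepsilon.$$

The first inequality shows that the semigroup of all words has precompact orbits. Thus (i) follows from (10) and Theorem 3.1. The second gives $\operatorname{dist}(J_\lambda^nx,\Omega)\to0$. Since $J_\lambda$ does not increase distances to points of $\Omega$, the sequence $\{J_\lambda^nx\}$ is Cauchy. This is (iv).

**(ii)⇒(iii).** Suppose that a trajectory $z$ does not converge strongly. We construct a multiplier for which the iterates, whenever they run out along $z$, are pulled back to its starting point by the anchor.

After a translation, a dilation and a shift of time, we may assume that

$$z(s)\rightharpoonup0\in\Omega,\qquad\|z(s)\|\downarrow1,\qquad\|a\|\le1.1,\quad\text{where }a=z(0).$$

For $p'\in\Omega$, $\|z(s)-p'\|^2$ decreases to $1+\|p'\|^2$. Hence

$$\operatorname{dist}(z(s),\Omega)\ge1,\quad\forall s\ge0.\tag{15}$$

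Take $p=0$ and $D=\{x\in C:\|x\|\le1.1\}$, and let $M\ge1$ bound $E$ and $\|A(\cdot)\|$ on $D$. We start and anchor the algorithm at $a$. For any $1$-Lipschitz multiplier, all iterates and trial points lie in $D$, where $gA$ is $(M+1)$-Lipschitz. Thus

$$\lambda_n\ge\underline\lambda:=\min\{\kappa,\varsigma\varpi/(M+1)\},\qquad\|d_n\|\le2M,\qquad\|y_n-x_n\|\le Mg(x_n).\tag{16}$$

*Step 1: the constants.* Let $v=\dot z_+(0)\ne0$ and $\omega(s)=\sup_{[0,s]}\|\dot z_+-v\|$, so that $\omega(s)\to0$ as $s\to0$. For $\alpha\in[0,1]$,

$$\|\alpha a+(1-\alpha)z(s)-z((1-\alpha)s)\|\le2\alpha s\,\omega(s).$$

On some interval $[0,s_0]$ we have $\|z(s)-a\|\ge s\|v\|/2$. For $s\ge s_0$, the point $z(s)$ stays away from $a$, because $E(z(s))\le E(z(s_0))<E(a)$.

We can therefore choose $s_*\in(0,1)$ so small that $\varepsilon=s_*\|v\|/40$ and $\Gamma=\{z(s):s\ge s_*\}$ satisfy

$$\varepsilon\le1/2000,\qquad\operatorname{dist}(a,\Gamma)\ge20\varepsilon,\tag{17}$$

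$$\|\alpha a+(1-\alpha)z(s)-z((1-\alpha)s)\|\le\alpha\varepsilon\quad(0\le s\le2s_*,\ 0\le\alpha\le1).\tag{18}$$

Put $g_0=\min\{s_*,\varepsilon^2/(4M^2)\}$. Our multiplier will satisfy $g\le g_0$. Since $\|x_{n+1}-y_n\|\le3\alpha_n$, (10) and Proposition 3.3(b) then give, for $n\ge m$ and $s\ge0$,

$$\Big\|x_n-z\Big(s+\sum_{i=m}^{n-1}\tau_i\Big)\Big\|\le\|x_m-z(s)\|+\varepsilon+3\sum_{i=m}^{n-1}\alpha_i.\tag{19}$$

*Step 2: the sets on which $g$ will be small.* Choose $j_0\ge1$ such that $\|z(s)\|\le1+\varepsilon$ and $|\langle z(s),a\rangle|\le0.05$ for $s\ge j_0$. For integers $j\ge j_0$, put

$$\begin{aligned}U_j&=\{b\in D:\ \|b-z(s)\|\le0.04\text{ for some }s\ge j\},\\ X_j&=\{(1-\theta)a+\theta b:\ b\in U_j,\ \|b\|\le1-7\varepsilon,\ \varepsilon/4\le\theta\le1\}.\end{aligned}$$

Then $|\langle b,a\rangle|\le0.1$ on $U_j$. Suppose that, along a subsequence, $w_j\in X_j$ have coefficients $\theta_j\to\theta$. Since $z(s)\rightharpoonup0$ and $\|z(s)\|\ge1$,

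$$\liminf_j\|w_j-x\|\ge0.96\,\theta\ge0.24\,\varepsilon,\quad\forall x\in H.\tag{20}$$

We claim that there is $j_1\ge j_0$ with

$$\operatorname{dist}(X_j,\Gamma)\ge6\varepsilon,\quad\forall j\ge j_1.\tag{21}$$

Let $w=(1-\theta)a+\theta b\in X_j$. If $\theta\ge\frac12$, then $w$ lies between $b$ and $(a+b)/2$, and $\|(a+b)/2\|^2<0.61$. Hence $\|w\|\le1-7\varepsilon$ and $\operatorname{dist}(w,\Gamma)\ge7\varepsilon$. If $\theta<\frac12$ and $s\ge j_0$, then $\langle w-z(s),a\rangle\ge0.4$.

So, if (21) failed, we would have $\|w_j-z(s_j)\|<6\varepsilon$ along a subsequence, with $w_j\in X_j$, $\theta_j\to\theta$ and $s_j\to s\in[s_*,j_0]$. By (20), $\theta\le6.25\varepsilon$. Then $\|z(s)-a\|\le6\varepsilon+2.1\theta<20\varepsilon$, contrary to (17).

*Step 3: the multiplier.* Put

$$c_j=\inf\{\|x-J_hx\|:\ x\in D,\ \operatorname{dist}(x,z([0,j]))\le4\varepsilon,\ \underline\lambda g_0\le h\le1\}.$$

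We have $c_j>0$. Otherwise, the weak-strong closedness of $A+N_C$ would give a point of $\Omega$ within $4\varepsilon$ of the compact arc $z([0,j])$, contrary to (15).

For $j\ge j_1$, choose positive integers $N_j$ and a strictly increasing sequence $\{n_j\}$ such that

$$N_j\,\zeta(1-\varpi)\,\underline\lambda g_0c_j^2\ge4M^2j,\qquad\alpha_n\le\frac{\varepsilon}{3N_j}\quad(n\ge n_j).\tag{22}$$

For $n_j\le m<n_{j+1}$, let $m_1=m+N_j$. Let $m_2$ and $m_3$ be the first indices with

$$\sum_{i=m_1}^{m_2-1}\alpha_i\ge24\varepsilon,\qquad\prod_{i=m_2}^{m_3-1}(1-\alpha_i)<\varepsilon/4.$$

These indices do not depend on $g$. Choose $\delta_j>0$ so that $m_3M\delta_j\le\varepsilon/8$ for each of these finitely many $m$. Put $\delta_0=\varepsilon(1+M)^{-n_{j_1}}$, and define

$$\begin{aligned}f(x)&=\min\Big\{\delta_0+\|x-a\|,\ \inf_{j\ge j_1}\big[\delta_j+(\operatorname{dist}(x,X_j)-\varepsilon/8)_+\big]\Big\},\\ g(x)&=\min\big\{g_0,\ \max\{f(x),\,5\varepsilon-\operatorname{dist}(x,\Gamma)\}\big\}.\end{aligned}$$

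By (20), $f>0$ everywhere. Thus $g$ is positive, $1$-Lipschitz and constant outside a bounded set, so it is a multiplier. We have $g=g_0$ where $\operatorname{dist}(\cdot,\Gamma)\le4\varepsilon$, and $g\le f$ where $\operatorname{dist}(\cdot,\Gamma)\ge5\varepsilon$.

*Step 4: the iterates.* We show that $\{x_n\}$ visits infinitely often the set

$$B=\{x\in D:\ \|x-z(s)\|^2\le\varepsilon^2(1+s)\text{ for some }s\in[0,s_*]\}.$$

By (16), (17) and induction, $\delta_0+\|x_n-a\|\le\delta_0(1+M)^n\le\varepsilon$ for $n\le n_{j_1}$. These iterates lie in $B$.

Let $x_n\in B$ with parameter $s$, and put $s'=s+\tau_n\le2s_*$. Proposition 3.3(c) gives $\|y_n-z(s')\|^2\le\varepsilon^2(1+s')$. With $s''=(1-\alpha_n)s'$, (18) and the convexity of $\|\cdot\|^2$ give

$$\|x_{n+1}-z(s'')\|^2\le(1-\alpha_n)\varepsilon^2(1+s')+\alpha_n\varepsilon^2=\varepsilon^2(1+s'').$$

Hence, if $x_{m-1}\in B$ and $x_m\notin B$, then $\|x_m-z(s)\|\le2\varepsilon$ for some $s>s_*$. Also $n_j\le m<n_{j+1}$ for some $j\ge j_1$. It suffices to prove that $x_{m_3}\in B$. Write $\sigma_n=s+\sum_{i=m}^{n-1}\tau_i$.

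For $m\le n\le m_1$, (19) and (22) give $\|x_n-z(\sigma_n)\|\le4\varepsilon$, so $g(x_n)=g_0$. If $\sigma_n\le j$, then $\|r_n\|\ge c_j$, and (16) yields

$$\tau_n\ge t_nh_n\ge\zeta(1-\varpi)\,\underline\lambda g_0c_j^2/(4M^2).$$

By (22), $\sigma_{m_1}\ge j$. In particular, $\|x_{m_1}\|\le1+5\varepsilon$.

For $m_1\le n\le m_2$, (19) gives $\|x_n-z(\sigma_n)\|\le79\varepsilon\le0.04$. So $x_n\in U_j$ and $\|x_n\|\ge0.96$. For $m_1\le n<m_2$, we then have

$$\|x_{n+1}\|^2=\langle\alpha_na+(1-\alpha_n)y_n,x_{n+1}\rangle\le0.1\alpha_n+(1-\alpha_n)\|x_n\|\|x_{n+1}\|.$$

This gives $\|x_{n+1}\|\le\|x_n\|-\alpha_n/2$, and hence $\|x_{m_2}\|\le1-7\varepsilon$.

For $m_2\le n\le m_3$, put $\theta_n=\prod_{i=m_2}^{n-1}(1-\alpha_i)$ and $w_n=(1-\theta_n)a+\theta_nx_{m_2}$. Then $w_n\in X_j$ for $n<m_3$. By induction,

$$\|x_n-w_n\|\le(n-m_2)M\delta_j\le\varepsilon/8.$$

Indeed, for $n<m_3$ this bound and (21) give $g(x_n)\le f(x_n)\le\delta_j$, and (16) gives the next bound. Finally, $\|x_{m_3}-a\|\le\varepsilon/8+2.1\,\varepsilon/4<\varepsilon$, so $x_{m_3}\in B$.

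Therefore $\{x_n\}$ has a weak cluster point within $2\varepsilon$ of the compact arc $z([0,s_*])$. By (15), this point is not in $\Omega$, so (ii) fails. □

The second criterion covers linear operators that need not be cocoercive.

**Theorem 3.3.** *Let $C=H$ and let $A$ be linear and monotone with $\|A\|\le1$. Fix parameters satisfying (C2) and*

$$\zeta(1+\kappa)^3<2(1-\kappa)^3.\tag{23}$$

*The following are equivalent.*

*(i) For every multiplier $g$, every $x_0$ and all data satisfying (C1) and (C3), Algorithm 3.1 for $gA$ converges strongly to $q^\dagger$.*

*(ii) Every orbit $\{e^{-sA}x:s\ge0\}$ is precompact.*

*Proof.* Put $c_1=\zeta(1+\kappa)/(1-\kappa)^2$ and $c_2=2(1-\kappa)-c_1(1+\kappa)^2$. By (23), $c_2>0$ and $c_1<2$. Consider the commuting operators

$$T=I-\tau A(I-\sigma A),\qquad0\le\sigma\le\kappa,\quad0\le\tau\le c_1\sigma.\tag{24}$$

The map in (10) has this form, with $\tau=\tau_n$ and $\sigma=\sigma_n:=h_nk_n/(h_n+k_n)\le h_n$. Only $\tau_n\le c_1\sigma_n$ needs proof, and we may assume $Ax_n\ne0$. Since $\|Au_n-Ax_n\|\le\kappa\|Ax_n\|$, we have $\|d_n\|\ge(1-\kappa)(h_n+k_n)\|Ax_n\|$, and (5) gives $(1-\varpi)h_n\le(1+\kappa)k_n$. Inserting both bounds in the definition of $t_n$ proves the inequality.

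For $w=x-\sigma Ax$, monotonicity gives $\langle Aw,x\rangle\ge\sigma\langle Aw,Ax\rangle\ge\sigma(1-\kappa)\|Ax\|^2$, while $\|Aw\|\le(1+\kappa)\|Ax\|$. From this and Taylor's formula,

$$\|Tx\|^2\le\|x\|^2-c_2\tau\sigma\|Ax\|^2,\qquad\|T-S(\tau)\|\le\tau\sigma+\tau^2/2\le2\tau\sigma.$$

Let $\mathcal S$ be the semigroup of products of the maps (24). For $W\in\mathcal S$, write $s=\sum\tau_i$ and $\nu=\sum\tau_i\sigma_i$. Since the factors are nonexpansive and commute with $A$,

$$\|W-S(s)\|\le2\nu,\qquad c_2\nu\|WAx\|^2\le\|x\|^2.\tag{25}$$

**(ii)⇒(i).** The points with precompact $\mathcal S$-orbit form a closed subspace containing $H_r$. By Theorem 3.1, it suffices to show that this subspace contains every unit vector $x\in H_w$.

By (ii) and (4), $S(s)x\to0$. Given $\varepsilon\in(0,1)$, choose $s_0$ with $\|S(s_0)x\|\le\varepsilon$. Then $w=\int_0^{s_0}S(s)x\,ds$ satisfies $\|x-Aw\|\le\varepsilon$. Put $\delta=\varepsilon/(2s_0+4)$ and $s_1=\|w\|^2/(c_2\delta\varepsilon^2)$, and let $W\in\mathcal S$.

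- If the factors with $\sigma\le\delta$ have total duration at least $s_0$, some of them form a product of duration in $[s_0,s_0+2]$. Commutativity and the first part of (25) give $\|Wx\|\le2\varepsilon$.
- If the other factors have total duration at least $s_1$, the second part of (25) gives $\|WAw\|\le\varepsilon$. Again $\|Wx\|\le2\varepsilon$.
- Every remaining $W$ is a polynomial in $A$ whose coefficients are dominated by the summable Taylor coefficients of $\exp((s_0+s_1)(X+X^2))$. These operators form a precompact set in the operator norm.

Thus $\mathcal Sx$ is precompact.

**(i)⇒(ii).** Suppose that (ii) fails. The bilinear form $[x,y]=\lim_{s\to\infty}\langle S(s)x,S(s)y\rangle$ exists by polarization, has norm at most $1$ and is $S$-invariant. By Lemma 2.3, some orbit in $H_w$ does not tend to zero. After shifting time and rescaling, we obtain $a\in H_w$ with $[a,a]=1$ and $\|a\|\le1.1$.

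Let $H'$ be the closed span of the orbit of $a$, and take $s_j$ as in (4). Put

$$S_j=S(s_j),\qquad\varepsilon=1/100,\qquad\eta=\varepsilon/20,\qquad a_j=(1-\varepsilon)a+\varepsilon S_ja.$$

By (4), $[a,S_ja]\to0$ and $[a_j,S_ja_j]\to\varepsilon(1-\varepsilon)$. Discarding finitely many terms, we assume that $|[a,S_ja]|\le\varepsilon/10$ and $[a_j,S_ja_j]\ge0.9\varepsilon$ for all $j\ge1$. Define

$$X_j=\big\{x\in H':\ \|x\|\le1.1,\ \max\{[x,S_ja],[x,S_jx]\}\ge\varepsilon/2\big\},$$

$$\delta_j=\frac{\eta}{4(s_{j+1}+j+2)},\qquad g(x)=\min\Big\{1,\ \inf_j\big(\delta_j+\operatorname{dist}(x,X_j)\big)\Big\}.$$

By (4), no sequence of points $w_j\in X_j$ has a strong cluster point. Hence $g>0$, and $g$ is a multiplier.

Anchor the algorithm at $a$ and take $x_0=a_1$. All iterates lie in $H'$ and have norm at most $1.1$. Assuming $\|x_m-a_j\|\le\eta$, we choose the next weights in two stages so as to come within $\eta$ of $a_{j+1}$.

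First use $\alpha_n=2^{-n}\eta/20$ until $s=\sum_{i=m}^{n-1}\tau_i$ reaches $s_{j+1}$. By induction, throughout this stage,

$$\|x_n-S(s)a_j\|\le\eta+\eta/4+2.2\,\delta_j(s_{j+1}+2)\le2\eta.$$

Indeed, this bound gives $[x_n,S_jx_n]\ge0.9\varepsilon-4.4\eta>\varepsilon/2$. So $x_n\in X_j$, $\sigma_n\le\delta_j$ and $\tau_n\le2\delta_j$. The next bound then follows from (25), since the anchor contributes at most $\eta/4$ in total.

This stage is finite. Otherwise $\sum\tau_n<\infty$, so $\{x_n\}$ converges strongly and $\inf h_n>0$. But $x_n\ne0$, $A$ is injective on $H_w$, and $\|d_n\|\le3\|r_n\|$ by (5). Hence $t_n\ge\zeta(1-\varpi)/9$, contradicting $\sum\tau_n<\infty$. The stage ends at a point $b$ with

$$\|b-S_{j+1}a\|\le2\eta+2.2\,\delta_j+\|a_j-a\|\le3\varepsilon.$$

Next take $j$ steps with $\alpha_n=1-\varepsilon^{1/j}$. By induction, after $i$ of these steps the iterate is within $1.1\,i\delta_{j+1}\le\varepsilon/50$ of $(1-\theta)a+\theta b$, where $\theta=\varepsilon^{i/j}$. Indeed, any such iterate satisfies

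$$[x_n,S_{j+1}a]\ge\varepsilon(1-3.3\varepsilon)-\varepsilon/10-1.1\varepsilon/50>\varepsilon/2.$$

So $x_n\in X_{j+1}$ and $\|y_n-x_n\|\le1.1\delta_{j+1}$. After the $j$ steps, the distance to $a_{j+1}$ is at most $3\varepsilon^2+\varepsilon/50=\eta$, as required.

The resulting weights satisfy (C3), because $j(1-\varepsilon^{1/j})\ge1-\varepsilon$. Since $a_j\rightharpoonup(1-\varepsilon)a$, the iterates have a nonzero weak cluster point in $H_w$. This point is not in $\Omega=\ker A$, so (i) fails. □

**Corollary 3.1.** *Assume (C1)–(C3) and $VI(C,A)\ne\emptyset$. Algorithm 3.1 for $gA$ converges strongly to $q^\dagger$ for every multiplier $g$ in each of the following cases:*

*(a) $A$ is firmly nonexpansive and odd, and $C=-C$;*

*(b) $A$ is firmly nonexpansive, and either $A$ is strongly monotone or $\Omega$ has nonempty interior;*

*(c) $C=H$, (23) holds, $A$ is linear and monotone with $\|A\|\le1$, and $A$ is either compact, or skew-adjoint with pure point spectrum (after complexification).*

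*Proof.* In case (a), $J_\lambda$ is odd, nonexpansive and asymptotically regular, so its iterates converge strongly by [2]. In case (b), the trajectories of (3) converge strongly by [5, Chapter III]. Theorem 3.2 applies to both cases.

In case (c), if $A$ is compact, then the orbits of points in its range are precompact, and $H=\ker A\oplus\overline{\operatorname{ran}A}$. If $A$ is skew-adjoint, then $S(s)$ is isometric. By (4), all orbits are then precompact exactly when $H_w=\{0\}$, that is, when the spectrum is pure point. Theorem 3.3 applies. □

**Remark 3.2.** *Both criteria exclude simple operators.*

*(i) Hundal [11] (see also [4]) found a closed convex cone $C\subset\ell^2$ and a hyperplane $e^\perp$, $\|e\|=1$, for which alternating projections do not converge in norm. For $Ax=\langle x,e\rangle e$ we have $J_1=P_CP_{e^\perp}$. By Theorem 3.2, for any parameters satisfying (C2) and (C3), for instance with $\alpha_n=1/(n+2)$, some multiple of this rank-one operator and some anchor produce a weak cluster point that is not a solution.*

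*(ii) The skew-adjoint operator $(Ax)_i=(x_{i+1}-x_{i-1})/2$ on $\ell^2(\mathbb Z)$ has no eigenvectors, so it fails the criterion of Theorem 3.3.*

**Remark 3.3.** *In Theorem 3.3, the weights causing divergence are constructed together with $g$. We do not know whether they can be prescribed in advance, as they are in Theorem 3.2. Our criteria do not cover nonlinear monotone operators that are not cocoercive, nor the additional fixed point step of [19, Algorithm 3.1].*

## REFERENCES

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., **28** (1978), 369–376.

[2] J.-B. Baillon, R.E. Bruck and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., **4** (1978), 1–9.

[3] J.M. Ball, J.E. Marsden and M. Slemrod, *Controllability for distributed bilinear systems*, SIAM J. Control Optim., **20** (1982), 575–597.

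[4] H.H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal., **56** (2004), 715–738.

[5] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[6] L.C. Ceng, M. Teboulle and J.C. Yao, *Weak convergence of an iterative method for pseudomonotone variational inequalities and fixed-point problems*, J. Optim. Theory Appl., **146** (2010), 19–31.

[7] A. Contreras and J. Peypouquet, *Forward-backward approximation of evolution equations in finite and infinite horizon*, arXiv:1912.06225.

[8] B. Duvocelle, D. Meier, M. Staudigl and P.T. Vuong, *Strong convergence of forward-backward-forward methods for pseudo-monotone variational inequalities with applications to dynamic user equilibrium in traffic networks*, arXiv:1908.07211.

[9] T. Eisner, Stability of operators and operator semigroups, Birkhäuser, Basel, 2010.

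[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), 403–419.

[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[12] G. Marino and H.K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **318** (2006), 43–52.

[13] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[14] R.H. Nochetto, G. Savaré and C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math., **53** (2000), 525–589.

[15] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., **17** (2010), 1113–1163.

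[16] S. Reich, D.V. Thong, Q.L. Dong, X.H. Li and V.T. Dung, *New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings*, Numer. Algorithms, **87** (2021), 527–549.

[17] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudomonotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409.

[18] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[19] T.-C. Yin and N. Shahzad, *Construction and analysis of iterative methods for solving fixed points and pseudomonotone variational inequalities*, U.P.B. Sci. Bull., Series A, **83(4)** (2021).
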